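# Optimal Sample Size for Two Stage Problems with Independent Random Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two stage problems with quadratic recourse in which $d$ coefficients of the objective and of the inequality constraints are independent random variables with unknown laws. We prove that the product of the $d$ empirical marginals of $N$ observations estimates the distribution function of the recourse cost with error $O(d^{3/4}/\sqrt N)$, uniformly over all decisions and all such models. No convexity, constraint qualification, complete recourse or moment condition is needed, and the sizes of the two stages do not enter. The exponent $3/4$ is optimal when integer recourse is admitted: for recourse costs in $[0,1]$ and $n$ binary first stage variables, the minimax sample size for a small expected regret $\varepsilon$ has order $\min\{n,d^{3/2}\}/\varepsilon^2$. If the recourse matrix is deterministic, or the recourse variables are nonnegative, the order is $\min\{n,d\log 2d\}/\varepsilon^2$. For fixed $d$, under an envelope condition, we also obtain the asymptotic distribution of the estimated optimal value.

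**Key words:** two stage program, random recourse, product-form SAA, minimax sample size, asymptotic distribution.

## 1 Introduction

The subject of this paper is the problem

$$
\begin{aligned}
\nu^*=\inf_{x\in X}\ &F(x),\qquad F(x)=g(x)+\mathbb E\,\theta(x,\xi),\\
\theta(x,\xi)=\inf_{y\in Y(x)}\ &\{c^Ty+\tfrac12y^TGy:\ Ay+Bx\ge b\}.
\end{aligned}\tag{1.1}
$$

The set $X\subset\Re^n$ and the function $g:X\to\Re$ are arbitrary. Each $Y(x)\subset\Re^m$ is a Borel set, which may express integrality or any other deterministic restriction. The *coefficients* are the entries of $c,A,B,b$ and of the upper triangle of the symmetric matrix $G$. We allow $\theta=\pm\infty$. The following assumption is in force throughout.

**Assumption 1.1.** *The random coefficients $\xi_1,\dots,\xi_d$ are independent, and each occupies one position. The other coefficients are known constants. The unknown law $P_i$ of $\xi_i$ is carried by an interval $I_i$, possibly $\Re$.*

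Put $\Xi=\prod_iI_i$ and $P=\bigotimes_iP_i$. Given $N$ independent observations of $\xi$, let $\widehat P_i$ be the empirical law of the $i$th coordinate. Writing $Pf=\int f\,dP$, the *product-form* sample average approximation (SAA) is

$$
\widehat P=\widehat P_1\otimes\cdots\otimes\widehat P_d,\qquad
\widehat\nu_N=\inf_{x\in X}\{g(x)+\widehat P\theta(x,\cdot)\}.\tag{1.2}
$$

Zhang, Zhang, Zhang and Duan [14] studied the convex case of (1.1), with all data random and independent between blocks. They substituted the sample mean for $\xi$ and obtained a limit law whose variance is a sum over the blocks. Their estimator, however, targets $\inf_x\{g(x)+\theta(x,\mathbb E\xi)\}$, which in general differs from $\nu^*$. For example, if $\theta=\min\{y:y\ge0,\ y\ge\xi\}$ and $\xi$ is uniform on $\{\pm1\}$, then $\theta(\mathbb E\xi)=0$ and $\mathbb E\theta=1/2$. They also asked about the rate of convergence of SAA. Estimator (1.2) likewise uses only marginal information, but it has the right target. We ask how many observations are needed once independence is fully used.

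For ordinary SAA, Kleywegt, Shapiro and Homem-de-Mello [7] obtained the sample size $O(n/\varepsilon^2)$ for binary first stage decisions. Chen and Luedtke [3] treated incomplete recourse, with bounds depending on the size of the model. Liu and Tong [9] removed metric entropy terms under convexity and regularity conditions.

For product empirical measures, Cai and Daskalakis [1] proved that $\widetilde O(d^2/\varepsilon^2)$ observations suffice for all events that meet each coordinate line in an interval. Holzman, Moran and Shlimovich [5] characterized uniform estimability in product spaces through such line sections. Guo, Huang, Tang and Zhang [4] obtained $O(dk/\varepsilon^2)$ for marginals with $k$ atoms, and $d/\varepsilon^2$ up to logarithmic factors for strongly monotone problems.

We show that the correct dependence on $d$, both for (1.1) and for the events of [1], is $d^{3/2}$. In the monotone case we determine the exact logarithmic factor. The bound of [1] adds up $d$ worst-case marginal errors. The gain here comes from the fact that a bounded function has only a bounded amount of variance to distribute among its coordinates. Our results concern the number of observations, not the cost of solving (1.2).

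Section 2 proves uniform bounds for $\widehat P$, and Section 3 applies them to (1.1). Section 4 gives matching lower bounds. Section 5 derives the asymptotic distribution of $\widehat\nu_N$.

Below, $C$ denotes an absolute constant that may change from line to line, and $\asymp$ denotes equality up to absolute constant factors. The functions $\theta(x,\cdot)$ are universally measurable, since their strict sublevel sets are projections of Borel sets. Probabilities and expectations are outer ones where necessary.

## 2 Uniform convergence of the product empirical measure

We use two classes of functions on an interval:

- $\mathcal V$ consists of the functions of total variation at most $2$.
- $\mathcal U\subset\mathcal V$ consists of the quasi-concave or quasi-convex functions of oscillation at most $1$.

Both are closed under adding constants and multiplying by numbers in $[-1,1]$. Let $N_{[\,]}(\eta,\mathcal H)$ be the least number of brackets of $L^2$-width $\eta$ that cover a class $\mathcal H$. We quote two standard results.

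**Lemma 2.1.** [13, Theorem 2.7.5 and Lemma 3.4.2] *The monotone functions with values in $[0,1]$ satisfy $\log N_{[\,]}(\eta)\le C/\eta$ under every probability law. If all $h\in\mathcal H$ satisfy $\|h\|_{L^2(Q)}\le\delta$ and $|h|\le2$, then the empirical law $\widehat Q$ of $N$ independent observations satisfies*

$$
\mathbb E\sup_{h\in\mathcal H}|(\widehat Q-Q)h|\le C\Big(\frac J{\sqrt N}+\frac{J^2}{\delta^2N}\Big),\qquad
J=\int_0^\delta\sqrt{1+\log N_{[\,]}(\eta,\mathcal H)}\,d\eta .
$$

**Lemma 2.2.** (Talagrand's inequality; see [6, Theorem 1.1]) *Let $Z$ be the supremum of a countable symmetric family of sums $\sum_kh_k(\zeta_k)$, where the $\zeta_k$ are independent. Suppose the terms are centered and bounded by $M$, and each sum has variance at most $v$. Then, for $u>0$,*

$$
\Pr\{Z>2\mathbb EZ+C(\sqrt{vu}+Mu)\}\le e^{-u}.
$$

Represent the observations of $\xi_i$ as quantile transforms of independent uniform variables on $(0,1)$. Let $\Delta_i$ be the empirical law of these uniform variables minus the uniform law. For $\mathcal H\in\{\mathcal V,\mathcal U\}$ on $(0,1)$, define

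$$
Z_i(\delta)=\sup\{\Delta_ih:\ h\in\mathcal H,\ \operatorname{Var}h\le\delta^2\}.
$$

This supremum, and the one in (2.2) below, can be restricted to step functions with rational breakpoints and values. Hence Lemma 2.2 applies to them. Composition with a quantile function preserves both classes, so scaling gives

$$
|(\widehat P_i-P_i)h|\le Z_i(\delta)\max\Big\{1,\frac{\sqrt{\operatorname{Var}_{P_i}h}}{\delta}\Big\}\qquad(h\in\mathcal H\text{ on }I_i).\tag{2.1}
$$

**Lemma 2.3.** *Let $0<\delta\le1$. Put $J=\sqrt\delta$ for $\mathcal V$ and $J=\delta\sqrt{\log(2/\delta)}$ for $\mathcal U$. Then*

$$
\|Z_i(\delta)\|_{L^2}\le C\Big(\frac J{\sqrt N}+\frac{J^2}{\delta^2N}\Big).
$$

**Proof.** We may center the functions. By Lemma 2.2,

$$
\|Z_i\|_{L^2}\le C(\mathbb EZ_i+\delta/\sqrt N+1/N).
$$

It therefore suffices to bound the integral in Lemma 2.1 by $CJ$. A centered member of $\mathcal V$ is a difference of two uniformly bounded monotone functions. Thus $\log N_{[\,]}(\eta)\le C/\eta$, which settles that case.

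For $\mathcal U$ we use a dyadic decomposition, as is customary in shape-restricted regression (compare [2]). Let $0<\eta\le\delta$ and $L=\log(2/\eta)$, and let $h\in\mathcal U$ be centered with $\|h\|_2\le\delta$. Divide $(0,1)$ into $\lceil\eta^{-2}\rceil$ equal cells, and choose a cell whose closure contains the turning point of $h$. There are at most $e^{CL}$ choices.

On each of the two remaining intervals $h$ is monotone. Cut these intervals dyadically towards both endpoints, stopping when the end pieces have length at most $\eta^2$. This gives at most $CL$ blocks $K$. Their concentric doubles $2K$ stay in the same interval and have bounded overlap. On the chosen cell and the end pieces use the bracket $[-1,1]$.

Put $a_K=|K|^{1/2}\sup_K|h|$. Monotonicity gives $a_K^2\le2\int_{2K}h^2$, so $\sum_Ka_K^2\le C\delta^2$. The integers $n_K=\lceil a_K\sqrt L/\eta\rceil$ therefore satisfy

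$$
\sum_Kn_K\le C\delta L/\eta .
$$

There are at most $e^{C\delta L/\eta}$ such integer vectors. Given $n_K$, Lemma 2.1 covers the possible restrictions to $K$ by $e^{Cn_K}$ brackets of width $\eta/\sqrt L$. The combined brackets have width at most $C\eta$. Hence

$$
\log N_{[\,]}(C\eta)\le C\frac\delta\eta\log\frac2\eta ,
$$

and integration finishes the proof. □

Given a function $f$ on $\Xi$ and a product law $Q$, the $i$th *main effect* of $f$ is the function on $I_i$ obtained by integrating out all other coordinates. Let $\mathcal F(\mathcal H)$ consist of the universally measurable $f:\Xi\to[0,1]$ whose main effects belong to $\mathcal H$ under every product law. The next lemma bounds the error of $\widehat P$, including all interactions, by an error over additive functions.

**Lemma 2.4.** *For every sample, $\sup_{f\in\mathcal F(\mathcal H)}|\widehat Pf-Pf|\le2S$, where*

$$
S=\sup\Big\{\sum_i\Delta_ih_i:\ h_i\in\mathcal H,\ \sum_i\operatorname{Var}h_i\le1\Big\}.\tag{2.2}
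$$

**Proof.** Put $P_i^t=(1-t)P_i+t\widehat P_i$ and $P^t=\bigotimes_iP^t_i$. Let $h_i^t$ be the main effects of $f$ under $P^t$. Differentiating the polynomial $t\mapsto P^tf$ gives

$$
\widehat Pf-Pf=\int_0^1\sum_i(\widehat P_i-P_i)h_i^t\,dt.\tag{2.3}
$$

The centered main effects are the projections of $f$ onto mutually orthogonal subspaces of $L^2(P^t)$. Since $P_i^t\ge(1-t)P_i$,

$$
(1-t)\sum_i\operatorname{Var}_{P_i}h_i^t\le\sum_i\operatorname{Var}_{P_i^t}h_i^t\le\operatorname{Var}_{P^t}f\le1 .
$$

Thus the functions $\pm\sqrt{1-t}\,h_i^t$, composed with the quantile functions, are admissible in (2.2). The integrand in (2.3) is at most $S/\sqrt{1-t}$ in absolute value, and this integrates to $2S$. □

**Theorem 2.1.** *Put $D=d^{3/2}$ for $\mathcal H=\mathcal V$ and $D=d\log2d$ for $\mathcal H=\mathcal U$. For every $u>0$, with probability at least $1-e^{-u}$,*

$$
\sup_{f\in\mathcal F(\mathcal H)}|\widehat Pf-Pf|\le C\sqrt{\frac{D+u}N}.
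$$

**Proof.** Take $\delta=d^{-1/2}$ and $r=\sqrt{D/N}$. In both cases Lemma 2.3 gives

$$
\sqrt d\;\mathbb E\Big(\sum_iZ_i(\delta)^2\Big)^{1/2}\le C(r+r^2).\tag{2.4}
$$

For functions admissible in (2.2), we have $\sum_i\max\{1,d\operatorname{Var}h_i\}\le2d$. Scaling as in (2.1) and the Cauchy–Schwarz inequality yield $\mathbb ES\le C(r+r^2)$.

Apply Lemma 2.2 to the $dN$ independent scalar observations, with $v=1/N$ and $M=2/N$. With probability at least $1-e^{-u}$,

$$
S\le C\big(r+r^2+\sqrt{u/N}+u/N\big).
$$

Now use Lemma 2.4. The terms $r^2$ and $u/N$ can be dropped because $|\widehat Pf-Pf|\le1$. □

**Remark 2.1.** Averaging does not increase total variation. Hence $\mathcal F(\mathcal V)$ contains the indicators of all events considered in [1], in particular those of all convex Borel sets. Theorem 2.1 lowers the sample size for these events from order $d^2/\varepsilon^2$ to $d^{3/2}/\varepsilon^2$.

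## 3 Rate of convergence for the two stage problem

A *section* of a function on $\Xi$ is its restriction to a coordinate line.

**Lemma 3.1.** *Fix $x\in X$. Every section of $\theta(x,\cdot)$ is quasi-concave. Sections along entries of $B$ and $b$ are monotone, in a direction that does not depend on the other coordinates. If $Y(x)\subset\Re^m_+$, the same is true along every coefficient.*

**Proof.** Let one coefficient $z$ vary, and fix $y\in Y(x)$ and a level $\tau$. Among the conditions "$y$ is feasible and has cost less than $\tau$", only one involves $z$, and it is an affine inequality in $z$. The admissible $z$ therefore form a half-line, the whole line or the empty set.

The union of these sets over $y$ is $\{z:\theta<\tau\}$. Its complement is an interval, which proves quasi-concavity. In the cases listed, the multiplier of $z$ in that inequality has a fixed sign, so all the half-lines point the same way. □

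Let $\Phi$ be the set of nondecreasing functions $\varphi:[-\infty,\infty]\to[0,1]$, and put

$$
e_N=\sup_{x\in X}\sup_{\varphi\in\Phi}\big|(\widehat P-P)\varphi(\theta(x,\cdot))\big|.
$$

This quantity bounds the errors in the distribution function of the recourse cost and in the probability of feasibility. When $0\le\theta\le1$, it also bounds the error in the expected cost.

**Theorem 3.1.** *Under Assumption 1.1, for every $u>0$, each of the following holds with probability at least $1-e^{-u}$, on an event that does not depend on the model.*

(a) *Without further assumptions, $e_N\le C\sqrt{(d^{3/2}+u)/N}$.*

(b) *If $Y(x)\subset\Re^m_+$ for all $x$, then $e_N\le C\sqrt{(d\log2d+u)/N}$.*

(c) *If $A$ is deterministic and $0\le\theta\le1$ on $X\times\Xi$, then*
$$\sup_x|(\widehat P-P)\theta(x,\cdot)|\le C\sqrt{(d\log2d+u)/N}.$$

**Proof.** By Lemma 3.1 the sections of $\varphi(\theta(x,\cdot))$ are quasi-concave with values in $[0,1]$. They belong to $\mathcal V$, and so do their averages.

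In case (b) the main effects are monotone. In case (c) they are monotone along $B,b$ and concave along $c,G$, because $\theta$ is an infimum of affine functions of $(c,G)$. In both cases they belong to $\mathcal U$. Theorem 2.1 gives all three statements. □

When $A$ is random and $y$ has no fixed sign, the main effects need not lie in $\mathcal U$. The smaller rate still holds if primal and dual solutions are bounded, which is the situation behind the min–max formula of [14]. Write

$$
L(y,\lambda;x,\xi)=c^Ty+\tfrac12y^TGy+\lambda^T(b-Ay-Bx).
$$

**Theorem 3.2.** *Let each $I_i$ have length at most $1$, and let $\rho\ge1$. Suppose that, for all $(x,\xi)\in X\times\Xi$, we have $\|x\|\le\rho$ and $L$ has a saddle point over $y\in Y(x)$, $\lambda\ge0$ with $\|y\|,\|\lambda\|\le\rho$. Then, for $N\ge d\log2d$,*

$$
\mathbb E\sup_x|(\widehat P-P)\theta(x,\cdot)|\le C\rho^2\sqrt{\frac{d\log2d}N}.
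$$

**Proof.** Fix $x$ and a universally measurable selection of such saddle points. The multiplier of $\xi_i$ in $L$ has the form $\alpha_i(\lambda)\beta_i(y)$. Here $\alpha_i$ is $1$ or a component of $\lambda$. Up to sign and a factor $1/2$, $\beta_i$ is one of $1,x_j,y_j,y_jy_k$.

Let $\xi,\xi'$ differ only in coordinate $i$, with saddle points $(y,\lambda)$ and $(y',\lambda')$. Then

$$
\theta(x,\xi')-\theta(x,\xi)\le L(y,\lambda';x,\xi')-L(y,\lambda';x,\xi)\le|\alpha_i(\lambda')\beta_i(y)|.\tag{3.1}
$$

In particular, every section divided by $\rho^2$ belongs to $\mathcal U$.

Let $s_i(t)$ be the standard deviation of the $i$th section under $P_i^t$, averaged over the other coordinates under $P^t$. The variance of a random variable $H$ equals $\mathbb E(H'-H)_+^2$ for an independent copy $H'$. So (3.1) and the Cauchy–Schwarz inequality give

$$
s_i(t)^2\le(P^t\alpha_i^2)(P^t\beta_i^2).
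$$

Each of the five groups $c,G,A,B,b$ contributes at most $\rho^4$ to the sum of these products. Hence $\sum_is_i(t)^2\le5\rho^4$.

Apply (2.1), with $\delta=d^{-1/2}$, to each section before averaging. The integrand in (2.3) is then bounded in absolute value by

$$
\sum_iZ_i(\delta)\Big(\rho^2+\frac{\sqrt d\,s_i(t)}{\sqrt{1-t}}\Big)
\le\frac{C\rho^2\sqrt d}{\sqrt{1-t}}\Big(\sum_iZ_i(\delta)^2\Big)^{1/2}.
$$

This bound does not depend on $x$. Integrate it and use (2.4). □

**Remark 3.1.** Theorem 3.1 fails for ordinary SAA. Let $\xi$ be uniform on $\{0,1\}^d$, let the constraint be $y\ge\xi$, and let $Y(x)$ range over all subsets of $\{0,1\}^d$. If $Y(x)$ is the set of observed scenarios, the empirical probability of feasibility is $1$. The true probability has mean at most $N(3/4)^d$.

Independence cannot simply be dropped either, even for $d=2$. If $\xi=(z,1-z)$ and $Y(x)$ is a finite subset of this line, then $y\ge\xi$ is feasible exactly when $\xi\in Y(x)$. These events have infinite VC dimension, so no estimator has a distribution-free uniform rate.

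## 4 Optimality of the rates

A *model* specifies everything in (1.1), including $\Xi$, except the laws $P_i$. Define the minimax regret

$$
\mathcal R(n,d,N)=\sup_{\text{models}}\ \inf_{\widehat x}\ \sup_{P}\ \mathbb E\,[F(\widehat x)-\nu^*].
$$

The models have $X\subset\{0,1\}^n$, at most $d$ random coefficients, and $0\le\theta\le1$ on $X\times\Xi$. The infimum is over all decision rules based on $N$ observations, and $P$ ranges over product laws on $\Xi$. We write $n=\infty$ when $X$ is unrestricted. Let $\mathcal R_0$ and $\mathcal R_+$ be the same quantities for models with deterministic $A$ and with $Y(x)\subset\Re^m_+$, respectively.

We begin with a version of Assouad's argument. Let $Q$ be a finitely supported law on $\Re$, and let $\phi_1,\dots,\phi_k$ be centered and orthonormal in $L^2(Q)$. For $s\in\{\pm1\}^{d\times k}$ put

$$
w_i^s=\frac1{\sqrt k}\sum_js_{ij}\phi_j,\qquad W_s(\xi)=\frac1{\sqrt d}\sum_iw_i^s(\xi_i).
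$$

Inner products and norms in this section refer to $P^0=Q^{\otimes d}$, and $\mathbb E_s$ denotes the average over $s$. We identify sign vectors with binary decisions.

**Lemma 4.1.** *Suppose $|w_i^s|\le5\sqrt d$ for all $i,s$. Let $X=\{\pm1\}^{d\times k}$ and $0\le\theta\le1$, and suppose*

$$
\mathbb E_s\langle\theta(s,\cdot),W_s\rangle\le-\beta<0.\tag{4.1}
$$

*Take $g(x)=-P^0\theta(x,\cdot)$. Then every rule has expected regret at least $\frac{\beta^2}{20}\min\{1,\sqrt{dk/N}\}$ under some product law.*

**Proof.** Put $a=\frac\beta{10}\min\{1,\sqrt{dk/N}\}\le\frac1{10}$. Let $P^s$ have density $\prod_i(1+aw_i^s/\sqrt d)$ with respect to $P^0$. Each factor is at least $1/2$. The density differs from $1+aW_s$ by a function of squared norm

$$
(1+a^2/d)^d-1-a^2\le a^4.
$$

Hence the objective $F_s$ under $P^s$ satisfies

$$
|F_s(x)-a\langle\theta(x,\cdot),W_s\rangle|\le a^2.
$$

In particular, $\mathbb E_s\min F_s\le-\beta a+a^2$.

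Draw $s$ uniformly and then draw the data from $P^s$. Fix all signs except $s_{ij}$, and let $p_\pm$ be the two densities of the data. The posterior mean of $s_{ij}$ then has second moment

$$
\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le\frac{2Na^2}{dk}.
$$

The last step uses subadditivity of squared Hellinger distance. For one observation of $\xi_i$, the two densities are at least $1/2$ and differ by $2a\phi_j/\sqrt{dk}$.

By Jensen's inequality, the same bound holds when the other signs are not revealed. Orthonormality gives

$$
\mathbb E\big\|\mathbb E[W_s\mid\text{data}]\big\|^2\le\frac{2Na^2}{dk}.
$$

Since $\|\theta(\widehat x,\cdot)\|\le1$, it follows that $\mathbb EF_s(\widehat x)\ge-a^2\sqrt{2N/(dk)}-a^2$. The average regret is therefore at least

$$
a\big(\beta-2a-a\sqrt{2N/(dk)}\big)\ge\beta a/2.\qquad\square
$$

To obtain $d^{3/2}$, we need main effects that oscillate about $\sqrt d$ times, although each section is quasi-concave. We use a union of boxes selected by pairwise independent hashing, a device familiar from [12].

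**Proposition 4.1.** *For $k=\lceil\sqrt d\rceil$, the hypotheses of Lemma 4.1 hold with $\beta=1/100$ for an integer linear second stage with $O(d^{3/2})$ variables and constraints. This second stage is always feasible, and its only random coefficients are $d$ entries of $A$.*

**Proof.** Let $Q$ be uniform on $\{1,\dots,2k\}$, and let $\phi_j=\sqrt k\,(1_{\{2j\}}-1_{\{2j-1\}})$. Under $P^0$ the variables $w_i^s(\xi_i)$ are independent uniform signs. On the support of $Q$,

$$
\begin{aligned}
2+\phi_j(z)/\sqrt k&=1\{z\le2j-2\}+1\{z\le2j\}+2\cdot1\{z\ge2j\},\\
2-\phi_j(z)/\sqrt k&=2\cdot1\{z\le2j-1\}+1\{z\ge2j-1\}+1\{z\ge2j+1\}.
\end{aligned}\tag{4.2}
$$

Give these $8k$ half-lines distinct labels $\ell$, counting repetitions, and write them as $\{z:\sigma_\ell(z-\tau_\ell)\ge0\}$ with $\sigma_\ell=\pm1$. For coordinate $i$ and each $j$, the decision $s$ makes *available* the four labels in the line of (4.2) with sign $s_{ij}$. Thus $z$ lies in exactly $2k+w_i^s(z)$ available half-lines.

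Let $M=10(2k)^d$, and fix integers $r_{i\ell}\in\{0,\dots,M-1\}$. Take binary variables $v_0,v_{i\ell}$ and integer variables $q,y_i$. The second stage is

$$
\begin{aligned}
\min\quad&v_0\\
\text{s.t.}\quad&\textstyle\sum_\ell v_{i\ell}=1-v_0,\qquad y_i=\sum_\ell\sigma_\ell v_{i\ell}&&(i\le d),\\
&\textstyle\xi_iy_i-\sum_\ell\sigma_\ell\tau_\ell v_{i\ell}\ge0&&(i\le d),\\
&\textstyle\sum_{i,\ell}r_{i\ell}v_{i\ell}=Mq,
\end{aligned}
$$

together with the bounds $v_{i\ell}\le(1\pm s_{ij})/2$ that exclude unavailable labels. Its value is $0$ or $1$. It is $0$ exactly when some tuple $(\ell_1,\dots,\ell_d)$ of available half-lines contains $\xi$ coordinatewise and satisfies $\sum_ir_{i\ell_i}\equiv0\pmod M$.

The number of available tuples containing a support point $\xi$ is $(2k)^d\Lambda_s(\xi)$, where

$$
\Lambda_s=\prod_i\Big(1+\frac{w_i^s(\xi_i)}{2k}\Big).
$$

Choose the $r_{i\ell}$ independently and uniformly. Each tuple satisfies the congruence with probability $1/M$, and distinct tuples do so pairwise independently. By the Bonferroni inequalities, $p_s(\xi)=\Pr_r\{\theta(s,\xi)=0\}$ satisfies

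$$
\fr{\Lambda_s}{10}-\frac{\Lambda_s^2}{200}\le p_s\le\frac{\Lambda_s}{10}.
$$

Put $\gamma=1/(2k)$. Then

$$
\langle\Lambda_s,W_s\rangle=\gamma\sqrt d\ge\tfrac14,\qquad
P^0\Lambda_s^4=(1+6\gamma^2+\gamma^4)^d\le e^{3/2}.
$$

Since $\|W_s\|=1$,

$$
\langle p_s,W_s\rangle\ge\frac1{40}-\frac{e^{3/4}}{200}>\frac1{100}.
$$

Now $\mathbb E_r\theta(s,\cdot)=1-p_s$ and $W_s$ is centered. Averaging over $s$ shows that some fixed choice of the $r_{i\ell}$ satisfies (4.1). □

**Proposition 4.2.** *For $k=\lfloor\log_22d\rfloor$, the hypotheses of Lemma 4.1 hold with $\beta=1/2000$ for a linear second stage with continuous nonnegative variables, in which only $d$ entries of $b$ are random.*

**Proof.** Put $\kappa=1000d$. Let $Q$ be the law of $1-\kappa^{-R}$, where $R\in\{0,\dots,k\}$ and $\Pr\{R\ge j\}=2^{-j}$ for $j\le k$. The functions

$$
\phi_j=2^{(j-1)/2}\big(1\{R\ge j\}-1\{R=j-1\}\big),\qquad 1\le j\le k,
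$$

are centered and orthonormal. Summing a geometric series gives $|w_i^s|\le5\sqrt d$, and hence $P^0W_s^4\le28$.

When $R$ increases from $j-1$ to $j$, the sum $\sum_la_l\phi_l$ changes by $2^{(j-1)/2}(2a_j-\sqrt2\,a_{j+1})$, where $a_{k+1}=0$. This is positive if $a_1,\dots,a_k\in\{5,7\}$. Therefore $T_s=6W_{\mathbf1}-W_s$ is increasing in each coordinate, where $\mathbf 1$ denotes the all-plus sign vector. Also,

$$
\mathbb E_s\langle T_s,W_s\rangle=-1,\qquad\|T_s\|_4^2\le49\sqrt{28}<260.
$$

Let $\overline T_s$ be $T_s$ truncated to $[-130,130]$. Since $|T_s-\overline T_s|\le T_s^2/520$, we have $\mathbb E_s\langle\overline T_s,W_s\rangle\le-1/2$. The average of $1\{T_s>\tau\}$ over $\tau\in[-130,130]$ is $(130+\overline T_s)/260$. Consequently, for some fixed $\tau$, the increasing subsets $U_s=\{T_s>\tau\}$ of the support satisfy

$$
\mathbb E_s\langle1_{U_s},W_s\rangle\le-1/520.\tag{4.3}
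$$

For a support point $z$, define the increasing affine function

$$
\psi_z(y)=1-\frac1\kappa\sum_i\frac{1-y_i}{1-z_i}.
$$

It is at most $1$ on $\Xi=[0,1]^d$ and equals $1-10^{-3}$ at $z$. It is nonpositive at every support point $y$ having some $y_i<z_i$.

Let $H(x,s)$ be the Hamming distance, which is affine in the binary vector $x$. Consider the linear program

$$
\min\big\{y_0:\ (y_0,y)\ge0,\ \ y\ge\xi,\ \ y_0\ge\psi_z(y)-H(x,s)\ \text{ for all }s\text{ and }z\in U_s\big\}.
$$

The choice $y=\xi$ is optimal, and constraints with $s\ne x$ are then redundant. The value lies in $[0,1]$, and on the support it is within $10^{-3}$ of $1_{U_x}$. Thus (4.3) implies (4.1). □

**Theorem 4.1.** *For all $d,N\ge1$ and $1\le n\le\infty$,*

$$
\mathcal R(n,d,N)\asymp\min\Big\{1,\sqrt{\frac{\min\{n,d^{3/2}\}}N}\Big\},
$$

$$
\mathcal R_0(n,d,N)\asymp\mathcal R_+(n,d,N)\asymp\min\Big\{1,\sqrt{\frac{\min\{n,d\log2d\}}N}\Big\}.
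$$

*In every case the rate is attained by solving (1.2) to accuracy $1/N$.*

**Proof.** The regret of such a solution is at most

$$
2\sup_x|(\widehat P-P)\theta(x,\cdot)|+1/N.
$$

The supremum is at most $1$, and Theorem 3.1 gives the upper bounds involving $d$.

For finite $n$, permute the observations of each coordinate independently and uniformly. The result is again an independent sample from $P$. The conditional expectation of its ordinary empirical law, given the data, is $\widehat P$. Jensen's inequality, Hoeffding's inequality and a union bound over $X$ give the upper bound $C\sqrt{n/N}$.

For the lower bounds, apply Lemma 4.1 to Proposition 4.1 or 4.2. Use the largest $d'\le d$ for which $d'k(d')\le n$, where $k(\cdot)$ is the function specified in that proposition. Since $k(1)=1$, such a $d'$ exists, and $d'k(d')\asymp\min\{n,dk(d)\}$. □

**Remark 4.1.** In Proposition 4.1 the events $\{\theta=1\}$ meet every coordinate line in an interval. Uniform estimates of their probabilities would give a decision rule with regret at most twice the estimation error. Therefore no estimator improves the order in Theorem 3.1(a), or the order $d^{3/2}/\varepsilon^2$ for the full class of events in [1].

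## 5 Asymptotic distribution of the estimator for the optimal value

Now fix the model and let $N\to\infty$. For a single integrand, the limit law of the product-form average is known [8]. For ordinary SAA, the passage from a limiting process to its infimum is treated in [11] and, without attainment, in [10]. The new point is that no restriction on the complexity of $X$, or on the dependence of $\theta$ on $x$, is needed.

**Assumption 5.1.** *The value $\nu^*$ is finite, and $|\theta(x,\xi)|\le\Theta(\xi)$ for a finite measurable function $\Theta$ with $\int_0^\infty P(\Theta>\tau)^{1/2}\,d\tau<\infty$.*

A finite moment of any order greater than two implies the integral condition. Let $h_{i,x}$ be the main effects of $\theta(x,\cdot)$ under $P$, and put $X_\eta=\{x\in X:F(x)\le\nu^*+\eta\}$.

**Theorem 5.1.** *Under Assumptions 1.1 and 5.1, the processes $\mathbb G_N(x)=\sqrt N(\widehat P-P)\theta(x,\cdot)$ converge weakly in $\ell^\infty(X)$ to a tight centered Gaussian process $\mathbb G$ with covariance $\sum_i\operatorname{Cov}_{P_i}(h_{i,x},h_{i,x'})$. Moreover,*

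$$
\sqrt N(\widehat\nu_N-\nu^*)\xrightarrow{d}\lim_{\eta\downarrow0}\inf_{x\in X_\eta}\mathbb G(x).\tag{5.1}
$$

*If there is $x^*\in X$ such that $\theta(x_j,\cdot)\to\theta(x^*,\cdot)$ in $L^2(P)$ along every minimizing sequence, the limit is normal with mean zero and variance*

$$
\sum_i\operatorname{Var}\,\mathbb E[\theta(x^*,\xi)\mid\xi_i]\ \le\ \operatorname{Var}\theta(x^*,\xi).
$$

**Proof.** First suppose that $\theta$ is bounded. Replacing the marginals one at a time gives

$$
(\widehat P-P)\theta(x,\cdot)=\sum_i(\widehat P_i-P_i)\widetilde h_{i,x},\tag{5.2}
$$

where $\widetilde h_{i,x}$ integrates coordinates $j<i$ against $\widehat P_j$ and coordinates $j>i$ against $P_j$.

All sections have uniformly bounded variation. Freeze coordinate $i$ and replace the remaining marginals one at a time. The one-dimensional Glivenko–Cantelli theorem then gives $\sup_x\|\widetilde h_{i,x}-h_{i,x}\|_\infty\to0$ almost surely.

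These differences belong to a fixed multiple of $\mathcal V$, and Lemma 2.3 gives $\limsup_N\sqrt N\,\mathbb EZ_i(\delta)\le C\sqrt\delta$. Hence we may replace $\widetilde h_{i,x}$ by $h_{i,x}$ in (5.2), with uniform error $o_P(N^{-1/2})$. A uniformly bounded class of uniformly bounded variation is Donsker, by Lemma 2.1 and the bracketing central limit theorem [13, Section 2.5.2]. The $d$ samples are independent, so the process convergence follows.

In general, truncate $\theta$ to $[-M,M]$. This preserves quasi-concavity of sections, so the argument above applies to the truncated process $\mathbb G_N^M$. The part of $\theta$ removed is

$$
\int_M^\infty\big(1\{\theta>\tau\}-1\{\theta<-\tau\}\big)\,d\tau.
$$

A section of either event is the intersection of a section $E$ of $\{\Theta>\tau\}$ with an interval or its complement. For fixed $E$, symmetrization and Doob's inequality give

$$
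\mathbb E\sup_{I\text{ interval}}|(\widehat P_i-P_i)(I\cap E)|\le C\sqrt{P_i(E)/N}.
$$

Use this in the decomposition (5.2). In its $i$th term, the law of the other coordinates is independent of $\widehat P_i$ and has mean $\bigotimes_{j\ne i}P_j$. Jensen's inequality therefore yields

$$
\sup_N\mathbb E\|\mathbb G_N-\mathbb G_N^M\|_\infty\le Cd\int_M^\infty P(\Theta>\tau)^{1/2}\,d\tau\longrightarrow0\qquad(M\to\infty).
$$

Thus $\mathbb G_N$ is asymptotically tight. Since $\Theta\in L^2$, the truncated covariances converge, and this identifies the limit.

For $f\in\ell^\infty(X)$ put

$$
\Psi_N(f)=\inf_x\{\sqrt N(F(x)-\nu^*)+f(x)\}.
$$

These maps are $1$-Lipschitz. They converge pointwise to $\Psi(f)=\lim_{\eta\downarrow0}\inf_{X_\eta}f$. Indeed, $\Psi_N\le\Psi$, while outside any fixed $X_\eta$ the expression in braces exceeds $\sqrt N\eta-\|f\|_\infty$. Since $\sqrt N(\widehat\nu_N-\nu^*)=\Psi_N(\mathbb G_N)$, the extended continuous mapping theorem proves (5.1).

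A tight Gaussian process has paths that are uniformly continuous in its variance semimetric. By orthogonality of main effects, that semimetric is at most $\|\theta(x,\cdot)-\theta(x',\cdot)\|_{L^2(P)}$. Under the last hypothesis the limit in (5.1) is therefore $\mathbb G(x^*)$. The same orthogonality gives the variance inequality. □

## 6 Conclusion

With $d$ independent random coefficients and bounded recourse cost, the amount of data needed for a two stage problem can be bounded without reference to the size of either stage. The optimal order is $d^{3/2}/\varepsilon^2$ in general, and $d\log(2d)/\varepsilon^2$ for a deterministic recourse matrix or nonnegative recourse variables. Product-form SAA attains both. Its limiting Gaussian process has an additive covariance, like the one in [14], and the resulting limit law is centered at the true optimal value.

One case remains open. The lower bound $d^{3/2}$ uses integer variables. For continuous convex recourse with random $A$, variables of both signs and no bound on the multipliers, our results place the dependence on $d$ only between $d\log 2d$ and $d^{3/2}$.
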